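# Blind phase retrieval of Baire-generic multiband signals at the Landau rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yapar, Pohl and Boche recover signals with $N$ unknown bands from $8N$ branches of intensity samples, except for a set of signals of first category. This paper determines the least number of branches which gives this guarantee. It is $2N$ for modulated wideband converters whose delays are multiples of the sampling period, and $N+1$ if fractional delays are allowed. For arbitrary bounded filters it is $N$, which is exactly the Landau rate. If the exceptional set must instead be null for every nondegenerate Gaussian measure, then $2N+1$ branches suffice, and every piecewise analytic filter bank needs at least $2N$. Without any exceptional set, converters with finitely many delays need at least $3N-1$ branches. All results concern uniqueness from noiseless samples.

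## 1. Introduction

Many detectors record only the intensity of a wave, and the missing phase is usually paid for by additional measurements. In $\mathbb C^d$ this price is well understood. Almost every vector is determined by $2d$ suitable intensities [2, 3], and for $d\ge2$ no smaller number suffices [4]. All vectors are determined by $4d-4$ generic intensities [5].

Less is known for bandlimited signals. Real signals can be recovered at twice the Nyquist rate [6]. Complex signals can be recovered at about four times the Nyquist rate [7, 9]. Three times suffices outside a set of first category, if a signal is identified with its conjugate [8]. A Riesz basis can do phase retrieval within finite-dimensional subspaces [10], but there the competing signals are confined to the same subspace.

For multiband signals with known support, stable linear sampling requires the Landau rate [11]. With unknown support, twice this rate is needed for all signals [13], while one extra channel suffices for generic ones [12]. Yapar, Pohl and Boche [1] combined the modulated wideband converter [14] with phase retrieval and with a delay element which propagates the phase. For $N$ occupied bands, their system has $8N$ branches and works at eight times the Landau rate. Its exceptional set lies in a countable union of hyperplanes. Such a set is of first category, which is the notion of smallness used in [7] and invoked in [1]. It is also null for every nondegenerate Gaussian measure.

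In this paper, we ask how far the number $8N$ can be lowered under either guarantee. We obtain the following minimal numbers of branches.

| Admissible systems | Exceptional set of first category | Exceptional set Gaussian null |
|---|---|---|
| modulators and integer delays | $2N$ | $2N$ or $2N+1$ |
| arbitrary delays, or piecewise analytic filters | $N+1$ | $2N$ or $2N+1$ |
| all bounded filters | $N$ | between $N$ and $2N+1$ |

A signal has $2N$ real degrees of freedom per sampling period. So in the sense of category, parameter counting is wrong by a factor of two. In the sense of measure, it is correct for all piecewise analytic filters. We also show that no converter with finitely many delays and fewer than $3N-1$ branches determines all signals.

## 2. Signal Model and Notations

**General notations.** The unit circle is $\mathbb T$. The Fourier transform of a sequence is $\widehat x(\omega)=\sum_n x[n]e^{-i\omega n}$, $|\omega|\le\pi$. Moduli, products and quotients of sample vectors are taken entrywise. A set is *residual* if its complement is of first category. Time is measured in units of the sampling period $1/\Omega$.

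**Signal model.** As in [1], a finite-energy signal occupies at most $N$ out of $L$ fixed bands of width $\Omega$, where $1\le N\le L$. We identify it with the sequence $x\in\ell^2(\mathbb Z,\mathbb C^L)$ of Nyquist samples of its bands, shifted to baseband. For a set $I$ of $N$ bands, $X_I$ is the space of signals supported on $I$, and $X=\bigcup_I X_I$.

**Samplers.** A *sampler* with $K$ branches is a bounded measurable $K\times L$ matrix function $A(\omega)$. It forms the sequence $Ax$ with transform $A\widehat x$ and records $|Ax|$. So each branch consists of a time-invariant filter, a detector and a sampling unit of rate $\Omega$. We distinguish three nested subclasses.

- $A$ is *piecewise analytic* if $[-\pi,\pi]$ splits into finitely many intervals such that $A$ extends analytically from each of them to a neighborhood of its closure.
- $A$ is a *delay sampler* if $A(\omega)=\sum_{\tau\in S}A_\tau e^{-i\tau\omega}$ with a finite set $S\subset\mathbb R$. Such samplers are built from the modulators and low-pass filters of [1], delays and adders.
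- $A$ has *integer delays* if in addition $S\subset\mathbb Z$. The system of [1] is of this type.

**Recovery guarantees.** A *competitor* of $x$ is any $y\in X$ with $|Ay|=|Ax|$. The signal $x$ is *determined* if all its competitors lie in $\mathbb Tx$. Competitors are never assumed to be generic or to occupy the same bands.

A sampler recovers *generically* if the determined signals are residual in each $X_I$. It recovers *almost surely* if they have probability one for every nondegenerate Gaussian measure on each $X_I$. Nondegenerate means that every nonzero continuous real-linear functional has positive variance.

## 3. Measurement Setup

**Converters with integer delays.** Let $B$ be a constant $(2N-1)\times L$ matrix, let $b$ be a row vector, and put $z[n]=bx[n]$. We use the samplers
$$\mathsf S_{2N+1}:\quad |Bx[n]|,\quad |z[n]+z[n-1]|,\quad |z[n]+iz[n-1]|,$$
$$\mathsf S_{2N}:\quad |Bx[n]|,\quad |z[n]+z[n-1]+iz[n-2]|.$$

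**Converter with fractional delays.** Take any integer delay sampler $A'$ with $P$ branches, and let $u=A'x$. We delay its branches by distinct amounts $\tau_1,\dots,\tau_P\in(0,1)$ and add them in front of a single detector. This gives
$$w[n]=\sum_{p=1}^P\sum_{k\in\mathbb Z}u_p[k]\,\frac{\sin\pi(n-k-\tau_p)}{\pi(n-k-\tau_p)}.\tag{1}$$
The sampler $\mathsf S_{N+1}$ records $|w[n]|$ and $|B_0x[n]|$, where $B_0$ is an $N\times L$ matrix in which any $N$ columns are independent. Unless stated otherwise, $A'=\mathsf S_{2N}$.

**Samplers at the Landau rate.** Let $\mathcal W$ be the Banach space of $N\times L$ matrix functions with absolutely summable Fourier coefficients and with $A(0)=0$. We will show that a generic element of $\mathcal W$ works.

**Specification of parameters.** For $\xi\in\mathbb C^I$, let
$$R(\xi)=\{\,|b\eta| : \eta\in\mathbb C^L\text{ is }N\text{-sparse and }|B\eta|=|B\xi|\,\}.$$
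Call $\xi$ *regular* if $b\xi\ne0$, the set $R(\xi)$ is finite, and the value $|b\xi|$ in it arises only from $\eta\in\mathbb T\xi$. Nonzero multiples of regular vectors are regular. We choose $B$ and $b$ such that any $N$ columns of $B$ are independent and almost every vector in each $\mathbb C^I$ is regular.

To see that this is possible, note that the squared moduli of $\xi_1$, $\xi_j$ and $\xi_1+\xi_j$, $2\le j\le N$, define a map of generic rank $2N-1$. So for generic $B$, the map $\xi\mapsto|B\xi|^2$ is a submersion almost everywhere on each $\mathbb C^I$. By Sard's theorem, for almost every $\xi$ the vector $|B\xi|^2$ is a regular value of the induced map $(\mathbb C^J\setminus\{0\})/\mathbb T\to\mathbb R^{2N-1}$, for every $J$. The fibers over it are compact and discrete, hence finite. For such a $\xi$, almost every $b$ satisfies $b\xi\ne0$ and separates $\xi$ in modulus from the finitely many other classes. Fubini's theorem now provides $b$.

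## 4. Recovery Procedure

We first treat almost sure recovery. For generic recovery, we find dense sets of determined signals and then pass to residual sets by compactness.

**I. Phase propagation with two branches.** Consider $\mathsf S_{2N+1}$. Its last two intensities at time $n$ form the point
$$(\rho+2\operatorname{Re}\gamma,\ \rho+2\operatorname{Im}\gamma),\qquad \rho=|z[n]|^2+|z[n-1]|^2,\quad \gamma=z[n]\overline{z[n-1]}.$$
When the phase of $x[n]$ varies, this point runs through a circle. The circle determines the unordered pair $\{|z[n]|,|z[n-1]|\}$.

For almost every pair $(x[n-1],x[n])$, both vectors are regular and $|z[n-1]|\notin R(x[n])$. The circle of a competitor $y$ then belongs to a finite list which does not depend on the phase of $x[n]$. Distinct circles share at most two points. So for all but finitely many phases, $y$ has the same circle, the same two moduli in the same order, and the same $\gamma$. By regularity, $(y[n-1],y[n])$ is a unimodular multiple of $(x[n-1],x[n])$.

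Under a nondegenerate Gaussian measure, each such pair has a density. Hence the conclusion holds almost surely for all $n$, and then $x$ is determined.

**II. Phase propagation with one branch.** We show that $\mathsf S_{2N}$ determines a dense set of finitely supported signals. After an approximation and a shift, let $x$ be supported on $[0,T]$, $T\ge2$, with $x[0],\dots,x[T]$ regular. We will multiply these vectors by scalars arbitrarily close to $1$.

Write $s[n]=z[n-1]+iz[n-2]$. A *path up to $n$* is a sequence $z'$ which vanishes at negative times and satisfies $z'[0]=z[0]$ and
$$|z'[m]|\in R(x[m]),\qquad |z'[m]+s'[m]|=|z[m]+s[m]|,\qquad 0\le m\le n.$$
Here $s'$ is formed from $z'$ as $s$ is from $z$. The sequence $z$ itself is a path.

Assume that there are finitely many paths up to $n-1$, all with $s'[n]\ne0$. This is true for $n=1$. Choose the phase of $x[n]$ such that each of these paths satisfies:

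1. $|z[n]+s[n]|\ne|s'[n]-iz'[n-1]|$.
2. If $z'[n-1]=cz[n-1]$ with $c\in\mathbb T$, and $s'[n]\ne cs[n]$, then $|z[n]+s[n]|\ne|z[n]+\bar c\,s'[n]|$.

This excludes only finitely many phases. Each path has finitely many continuations, since $z'[n]$ lies on two circles with different centers. Condition 1 gives $s'[n+1]\neq0$, so the induction continues up to $n=T-1$. At that step we also require:

3. $a_1:=s[T]$ and $a_2:=iz[T-1]$ are independent over $\mathbb R$, and $|s[T]+z[T-1]|\notin R(x[T-2])$.

This again excludes only finitely many phases.

Every competitor $y$ is supported on $[0,T]$, and after a change of its global phase, $z'=by$ is a path up to $T-1$. Put $\zeta=z[T]$ and $\zeta'=z'[T]$. The measurements at times $T,T+1,T+2$ say that $|\zeta'+a_j'|=|\zeta+a_j|$ for $j=1,2$ and that $|\zeta'|=|\zeta|$. In terms of the real inner product, this gives
$$\langle\zeta',a_j'\rangle=\langle\zeta,a_j\rangle+\tfrac12(|a_j|^2-|a_j'|^2),\qquad j=1,2.$$
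By rescaling $x[T]$, we discard every path for which the three equations are solvable only for a null set of $\zeta$. For any remaining path, $a_1'$ and $a_2'$ must be independent. So $\zeta'$ is a real-affine function of $\zeta$ which preserves the modulus on a set of positive measure. It follows that $\zeta'=O\zeta$ and $a_j'=Oa_j$ for an orthogonal map $O$.

If $O$ is a reflection $\zeta\mapsto c\bar\zeta$, then
$$|z'[T-2]|=|s'[T]-z'[T-1]|=|s[T]+z[T-1]|,$$
which contradicts condition 3. So $O$ is a rotation by some $c\in\mathbb T$, and $z'=cz$ at the times $T,T-1,T-2$. Condition 2 extends this identity backwards to time $0$. By regularity, $y=cx$.

**III. Separation of the fractional delays.** Consider $\mathsf S_{N+1}$ with an arbitrary $A'$. Let $x$ be *one-sided*, that is, $x[n]=0$ for all sufficiently negative $n$. The branches $B_0$ force every competitor $y$ to be one-sided as well. By (1), $w[n]=(-1)^nf(n)$, where
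$$f(\zeta)=\sum_{p,k}\frac{(-1)^{k+1}\sin(\pi\tau_p)}{\pi}\cdot\frac{u_p[k]}{\zeta-k-\tau_p}.$$
By the Cauchy–Schwarz inequality, $f$ is meromorphic in $\mathbb C$ and bounded in a left half-plane. Let $g$ be the corresponding function for $y$. Then
$$f(\zeta)\overline{f(\bar\zeta)}-g(\zeta)\overline{g(\bar\zeta)}$$
is bounded and analytic in a left half-plane and vanishes at all integers there. These zeros violate the Blaschke condition, so the function is identically zero. Comparing the coefficients of the double poles at the distinct points $k+\tau_p$ yields $|A'y|=|A'x|$.

Thus *$\mathsf S_{N+1}$ determines every one-sided signal which $A'$ determines*, regardless of $P$. For $A'=\mathsf S_{2N}$, these signals are dense by Step II.

**IV. From dense sets to residual sets.** We use a compactness argument known from [15]. Let $A_k\to A$ uniformly and $x_k\to x$, and let $y_k\in X$ be a bounded sequence with $|A_ky_k|=|A_kx_k|$. A subsequence lies in a single $X_J$ and converges weakly to some $y$. Entrywise convergence gives $|Ay|=|Ax|$. Moreover $\|A_ky_k\|=\|A_kx_k\|\to\|Ay\|$, and therefore
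$$A_ky_k\to Ay\quad\text{in norm.}\tag{2}$$

The samplers $\mathsf S_{2N}$ and $\mathsf S_{N+1}$ are bounded below on each $X_J$. For them, $y_k$ is automatically bounded, and (2) implies $y_k\to y$. So the signals $x\in X_I$ with a competitor at distance at least $1/m$ from $\mathbb Tx$ form a closed set. By Steps II and III it is nowhere dense. Hence both samplers recover generically.

**V. Recovery at the Landau rate.** With $N$ branches there is no spare detector. Instead we use singular points of $A(\omega)$, which impose linear conditions on the output of every finite-energy competitor. Call $(A,x)\in\mathcal W\times X_I$ *rigid* if $|Ay|=|Ax|$ implies $Ay\in\mathbb T Ax$. We claim that rigid pairs are dense.

It suffices to approximate a pair $(A_0,x)$ in which $A_0$ and $\widehat x$ are trigonometric polynomials and $\widehat x$ has no zeros. Then $u_0=A_0x$ is supported on some interval $[-D,D]$, and $\widehat u_0(0)=0$. Given $\varepsilon>0$, choose $\Delta=(-\delta,\delta)$ so small that all entries of $\widehat u_0$ have modulus less than $2\varepsilon$ on $\Delta$.

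Let $\mathcal V$ be the finite-dimensional space of functions
$$V(\omega,\zeta_1,\zeta_2)=\widehat v(\omega)+c_1\zeta_1+c_2\zeta_2\quad\text{on }\Delta\times\mathbb T^2,$$
with $v:[-D,D]\to\mathbb C^N$ and $c_1,c_2\in\mathbb C^N$. It contains
$$U=\widehat u_0(\omega)+\varepsilon(\zeta_1-\zeta_2)(1,\dots,1)^{\mathsf T}.$$
A *test* is a functional $V\mapsto\ell V(p)$ which vanishes on $U$, where $p\in\Delta\times\mathbb T^2$ and $\ell$ is a row vector.

Only multiples of $U$ are annihilated by all tests. Indeed, let $V$ be such a function. Then $V_j$ vanishes on the zero set of $U_j$. After subtraction of a multiple $\lambda_jU_j$, it has the form $\widehat v(\omega)+c\zeta_1$. For each $\omega\in\Delta$, the equation $U_j=0$ has two solutions with different $\zeta_1$. Hence $c=0$ and $v=0$, so $V_j=\lambda_jU_j$. The tests at $p=(0,1,-1)$ show that all $\lambda_j$ agree.

Choose $\dim\mathcal V-1$ independent tests $(p_t,\ell_t)$, including the $N$ coordinate tests at $(0,1,1)$. For a large integer $q$, each $p_t$ is within $O(1/q)$ of a point
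$$(\omega_t,\ e^{-iq\omega_t},\ e^{-iq^2\omega_t}),\qquad\omega_t\in\Delta.$$
To find it, move $\omega$ by at most $\pi/q$ to fit the second coordinate, and then by at most $\pi/q^2$ to fit the third. For $(0,1,1)$ take $\omega_t=0$. For large $q$ the functionals at these new points are still independent, and their common kernel is spanned by some $U_q$ with $U_q\to U$.

Define the trigonometric polynomial $\widehat u(\omega)=U_q(\omega,e^{-iq\omega},e^{-iq^2\omega})$. Then $\widehat u(0)=0$ and $\|u-u_0\|_{\ell^1}=O(\varepsilon)$, and
$$\{v:\ \operatorname{supp}v\subset[-D,D]\cup\{q,q^2\},\ \ \ell_t\widehat v(\omega_t)=0\text{ for all }t\}=\mathbb Cu.\tag{3}$$

Let $x^+=\widehat x^{\,*}/(\widehat x^{\,*}\widehat x)$, which is a smooth row vector. Let $\chi$ be the trapezoidal function which equals $1$ on $\Delta$ and $0$ outside $2\Delta$. Set
$$A=\widehat u\,x^++(1-\chi)A_0(\mathrm{Id}-\widehat x\,x^+).$$
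Then $A\in\mathcal W$ and $Ax=u$. Since $A_0(0)=0$, the function $\chi A_0$ and its derivative have $L^2$ norm $O(\sqrt\delta)$. So $\|\chi A_0\|_{\mathcal W}=O(\sqrt\delta)$, and $\|A-A_0\|_{\mathcal W}=O(\varepsilon+\sqrt\delta)$, with constants depending only on $(A_0,x)$.

Now let $v=Ay$ satisfy $|v|=|u|$. Then $v$ has the same support as $u$. On $\Delta$ we have $\widehat v=\widehat u\,h$ with the scalar function $h=x^+\widehat y\in L^2$. If $\ell_t\widehat v(\omega_t)\ne0$, then $|h(\omega)|\ge c/|\omega-\omega_t|$ near $\omega_t$ for some $c>0$, which is impossible. So (3) gives $v\in\mathbb Tu$, and the claim is proved.

Next consider the following subsets of $\mathcal W\times X_I$, for $m\in\mathbb N$ and $J\ne I$.

- *Pairs with a competitor $y$ such that $\|y\|\le m$ and $\operatorname{dist}(Ay,\mathbb TAx)\ge1/m$.* This set is closed by (2), and it contains no rigid pair.
- *Pairs with $Ay=Ax$ for some $y\in X_J$ with $\|y\|\le m$.* This set is closed by weak compactness. Choose $l\in I\setminus J$, a finitely supported $x$ with $x_l\neq0$, and $A=(1-\chi)A_0+\varepsilon\sin(\omega)\,e_1e_l^{\mathsf T}$. On $\Delta$ we have $A\widehat y=0$ but $A\widehat x\not\equiv0$. So the complement is dense.
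- *Pairs for which the determinant of the columns $I$ of $A$ vanishes on a set of measure at least $1/m$.* This set is closed by Fatou's lemma. It misses the dense set of trigonometric polynomials for which that determinant is not identically zero.

All these sets are nowhere dense, and outside their union $x$ is determined by $A$. The Kuratowski–Ulam theorem [16] states that a residual subset of a product of two complete separable metric spaces has residual sections over a residual set of first coordinates. We apply it to each of the finitely many $I$.

**Summary.** Steps I–V prove the following result.

**Theorem 1.** *Let $1\le N\le L$, and let the band locations be unknown.*

*(a) Every sampler in a residual subset of $\mathcal W$ recovers generically. These samplers have $N$ branches.*

*(b) The delay sampler $\mathsf S_{N+1}$ and the integer delay sampler $\mathsf S_{2N}$ recover generically.*

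*(c) The integer delay sampler $\mathsf S_{2N+1}$ recovers almost surely.*

*Remark.* Step III applies in particular to the system of [1]. For one-sided signals, its $8N$ detectors can be replaced by $N+1$ without losing any determined signal.

## 5. Lower Bounds

All competitors in this section lie in the same space $X_I$ as the signal. So we regard $A$ as a $K\times N$ matrix function. If its rank is less than $N$ on a set of positive measure, then $Ah=0$ for some $h\neq0$, and no signal is determined. This covers $K<N$. From now on the rank is $N$ almost everywhere.

**I. Finite perturbations.** Suppose that $H\subset X_I$ is a finite-dimensional subspace such that all outputs $Ah$, $h\in H$, are supported on a common set of at most $2\dim_{\mathbb C}H-2$ entries. Consider the map $h\mapsto|A(x+h)|^2$ on these entries. The minors of its derivative at $h=0$ are polynomials in finitely many functionals of $x$. So the rank is maximal for a dense open set of $x$. For such $x$, the constant rank theorem gives a surface of competitors, which cannot lie in the circle $\mathbb Tx$.

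For integer delays and $K<2N$, let $H$ consist of the signals supported on $T$ consecutive instants. Then $\dim H=NT$, and the outputs occupy $KT+O(1)$ entries. So large $T$ works.

For piecewise analytic $A$ and $K=N$, the determinant has finitely many zeros of finite order on each closed piece. So $\widehat pA^{-1}$ is bounded for some trigonometric polynomial $\widehat p\ne0$. We take the image of the previous space under $\widehat pA^{-1}$. It has dimension $NT$, and its outputs occupy $NT+O(1)$ entries.

**II. Gaussian signals.** Let $A$ be piecewise analytic and $K<2N$. By Theorem 1(b), the undetermined signals may have empty interior. We show that they nevertheless contain an infinite-dimensional box. The idea is to find a periodic carrier at which the measurements are a submersion, and to give it a slowly decaying envelope.

*Removal of redundant branches.* For a set $Q$ of branches, let $d(Q)$ be the mean rank of the submatrix $A_Q(\omega)$. Let $Q_0$ be a maximal minimizer of $2d(Q)-|Q|$. This function is zero on the empty set and positive on the full set, so the complement $Q_1$ of $Q_0$ is nonempty. By maximality,
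$$2d(Q_0\cup Q)-2d(Q_0)>|Q|\qquad\text{for }\emptyset\ne Q\subset Q_1.$$

Let $\Pi(\omega)$ be the orthogonal projection onto $\ker A_{Q_0}(\omega)$. Outside a finite set containing $\pm\pi$, the functions $A$ and $\Pi$ are real-analytic and all ranks are locally constant. Let $\psi$ be smooth and periodic, zero on short closed intervals around these points, and positive elsewhere. Then $C=\psi\Pi$ and $G=A_{Q_1}C$ are smooth and periodic, and $A_{Q_0}C=0$.

Where $\psi>0$, we have $\operatorname{rank}G_Q=\operatorname{rank}A_{Q_0\cup Q}-\operatorname{rank}A_{Q_0}$. So if the intervals are short enough, $\operatorname{rank}G_Q$ is a step function with mean larger than $|Q|/2$. Hence there is a $T\ge2$ such that
$$2\sum_{k=0}^{T-1}\operatorname{rank}G_Q(s+2\pi k/T)>T|Q|\qquad\text{for all }s\text{ and }\emptyset\neq Q\subset Q_1.\tag{4}$$

Let $\Gamma=Q_1\times\{0,\dots,T-1\}$. Let $W_s\subset\mathbb C^\Gamma$ be spanned by the sequences $G(\omega)\xi e^{i\omega n}$ with $\xi\in\mathbb C^N$ and $\omega\in s+2\pi\mathbb Z/T$. We claim that its coordinate projections satisfy
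$$2\dim W_s|_E\ge|E|+1\qquad\text{for }\emptyset\ne E\subset\Gamma.\tag{5}$$
The function $E\mapsto2\dim W_s|_E-|E|$ is submodular and invariant under cyclic time shifts. So the union of all its minimizers is a minimizer of the form $Q\times\{0,\dots,T-1\}$. If (5) failed, this set would be nonempty and would have a value at most zero. That contradicts (4).

*Choice of the carrier.* We need a dimension count, which is a variant of the rank condition in matroid partition [17]. Let $\kappa\in\{0,1\}$, and let $Y,Z\subset\mathbb C^\Gamma$ be subspaces with $\dim Y|_E+\dim Z|_E\ge|E|+\kappa$ for all nonempty $E$. Then
$$\dim\{\theta\in\mathbb T^\Gamma:\ \bar\theta Y+\theta\overline Z\ne\mathbb C^\Gamma\}\le|\Gamma|-\kappa-1.\tag{6}$$
Indeed, let $c\neq0$ annihilate this sum under the bilinear pairing, and let $E$ be its support. Then $\alpha=c\bar\theta$ annihilates $Y|_E$, $\beta=c\theta$ annihilates $\overline Z|_E$, and $\theta^2=\beta/\alpha$ on $E$. The pairs $(\alpha,\beta)$ lie in a space of dimension at most $|E|-\kappa$. The quotient is invariant under common scaling, so it lies in a complex variety of dimension at most $|E|-\kappa-1$. The torus is totally real, so it meets this variety in a set of at most that real dimension. This proves (6).

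By (5), we may apply (6) to $Y=W_s$ and $Z=W_{-s}$ with $\kappa=1$. The exceptional pairs $(s,\theta)$ form a bounded semianalytic set, because $W_s$ depends on $\psi$ only through its zero set. Its slices have dimension at most $|\Gamma|-2$, so it has dimension at most $|\Gamma|-1$. Therefore almost every $\theta$ satisfies
$$\bar\theta W_s+\theta\overline{W_{-s}}=\mathbb C^\Gamma\qquad\text{for all }s.\tag{7}$$

For $s=0$, this says that $w\mapsto\operatorname{Im}(\bar\theta w)$ maps $W_0$ onto $\mathbb R^\Gamma$. So $W_0\cap\theta\mathbb R^\Gamma$ has real dimension $2\dim W_0-|\Gamma|$. For $e\in\Gamma$, the space $\{w\in W_0:w_e=0\}\subset\mathbb C^{\Gamma\setminus\{e\}}$ has projections of dimension $\dim W_0|_{E\cup\{e\}}-1\ge|E|/2$. We apply (6) with $\kappa=0$ and with $Y$ and $Z$ equal to this space. For almost every $\theta$, the vectors in $W_0\cap\theta\mathbb R^\Gamma$ with $w_e=0$ then form a space of dimension $2\dim W_0-|\Gamma|-1$, which is a proper subspace.

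Consequently some $r\in W_0\cap\theta\mathbb R^\Gamma$ has no zero entry. Sign changes of $\theta$ preserve (7), so we may assume $\theta=r/|r|$. We extend $r$ and $\theta$ periodically. Then $r=Gh_*$ for a $T$-periodic sequence $h_*$.

*The linearized problem.* The map $\mathcal Lh=\operatorname{Re}(\bar\theta\,Gh)$ is a real block convolution with block length $T$. Its symbol is smooth, and the range of the symbol at block frequency $sT$ is the left side of (7). So $\mathcal R=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$ has a smooth symbol and is a bounded right inverse of $\mathcal L$ on $\ell^\infty$.

The block convolution $G(\mathrm{Id}-\mathcal R\mathcal L)$ is nonzero, since it maps $ih_*$ to $ir$. Applying $\mathrm{Id}-\mathcal R\mathcal L$ to a suitable impulse gives a rapidly decaying $h_1\in\ker\mathcal L$ with $Gh_1\ne0$. Let $h_2\in\ker\mathcal L$ be its shift by $T$. Then $Gh_1$ and $Gh_2$ are linearly independent.

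*The nonlinear problem.* Put $\sigma[n]=1/(\Lambda+|n|)$ and $G_\Lambda=\sigma^{-1}G\sigma$. Since $|\sigma[m]/\sigma[n]-1|\le|n-m|/\Lambda$, we have $G_\Lambda\to G$ in operator norm on $\ell^\infty$ as $\Lambda\to\infty$. Consider the finite-energy signals
$$x=x_*+k,\qquad x_*=C(\sigma h_*),\qquad \|k[n]\|\le\varepsilon2^{-|n|}.\tag{8}$$
The Fourier coefficients of $A$ are $O(1/|n|)$. So $\tilde r=\sigma^{-1}A_{Q_1}x$ satisfies $\|\tilde r-r\|_\infty=O(1/\Lambda+\varepsilon\Lambda)$.

For $h\in\ell^\infty$, the signal $y=x+C(\sigma h)$ has the same outputs as $x$ in the branches $Q_0$. It is therefore a competitor if
$$\Phi(h):=|\tilde r+G_\Lambda h|^2-|\tilde r|^2=0.$$
Choose $\Lambda$ large and then $\varepsilon$ small. The derivative $\Phi'(0)$ is then as close to $2|r|\mathcal L$ as we wish, uniformly in $k$. So it has a bounded right inverse, and its kernel contains vectors close to $h_1$ and $h_2$, whose images under $G_\Lambda$ are independent. The implicit function theorem in $\ell^\infty$ gives a surface of solutions on which $h\mapsto G_\Lambda h$ is an immersion. The corresponding competitors cannot all lie in $\mathbb Tx$. So no signal in (8) is determined.

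Finally, let $k$ have independent centered complex Gaussian entries with standard deviations $\eta4^{-|n|}$, and let $\gamma$ be an independent standard complex Gaussian variable. The law of $\gamma x_*+k$ is centered, Gaussian and nondegenerate. For small $\eta$, with positive probability $k$ satisfies (8) and $|\gamma|\ge1$. Then $\gamma(x_*+k/\gamma)$ is not determined.

**III. All signals.** Let $A$ be a delay sampler with $N\le K\le3N-2$. We pass to continuous time, where branch $j$ acts on baseband signals by $A_jx(t)=\sum_{\tau\in S}a_{j\tau}x(t-\tau)$. We combine Finkelstein's finite-dimensional argument [3] with Tamari's counting argument for group rings [18].

Put $m=K-N+1<2N$. A large box $F$ in the free abelian group generated by $S$ satisfies
$$D:=m|F+S|<2N|F|.$$
Fix $\delta<\pi/(2D)$. The first $N-1$ rows of $A$ annihilate a nonzero vector of exponential polynomials. Multiplying it by a smooth bump on $[-\delta,\delta]$ gives the spectrum of a signal $p\ne0$. Its outputs $u_j=A_jp$ vanish for $j<N$.

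We seek a signal $q$ with $\operatorname{Re}(\bar u_jA_jq)=0$ for $j\ge N$, in the form
$$q(t)=\sum_{\gamma\in F}d_\gamma(t-\gamma)\,g(t-\gamma).$$
Here the $d_\gamma$ are $\mathbb C^N$-valued, and $g\in L^2$ is real with spectrum in $[-\pi/2,\pi/2]$. Collecting the coefficients of the translates of $g$, we see that it suffices to solve
$$\operatorname{Re}\Big(\overline{u_j(t+\mu)}\sum_{\tau+\gamma=\mu}a_{j\tau}d_\gamma(t)\Big)=0,\qquad N\le j\le K,\quad\mu\in F+S.$$
These are $D$ linear equations in $2N|F|>D$ real unknown functions, over the integral domain of real-analytic functions. Cramer's rule gives a nonzero solution whose entries are minors of order at most $D$. They are bounded and have spectrum in $[-D\delta,D\delta]$. Thus $q\in X_I$ for every admissible $g$.

Choose $t_1$ with $d_\gamma(t_1-\gamma)\ne0$ for some $\gamma$. Choose $t_2$ such that $p(t_2)\neq0$ and the sets $t_1-F$ and $t_2-F$ are disjoint. The values of $g$ on these finite sets can be prescribed freely, so we can arrange $q(t_1)\ne0$ and $q(t_2)=0$. Then $p+q$ and $p-q$ are linearly independent and have the same intensities at all times.

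**Summary.** The three steps give the following converse.

**Theorem 2.** *Let $A$ be a sampler with $K$ branches. The following statements hold in every $X_I$, even if $I$ is known.*

*(a) If $K<N$, then no signal is determined.*

*(b) If $A$ is piecewise analytic and $K\le N$, or if $A$ has integer delays and $K<2N$, then the determined signals are nowhere dense.*

*(c) If $A$ is piecewise analytic and $K<2N$, then the undetermined signals have positive probability for some centered nondegenerate Gaussian measure.*

*(d) If $A$ is a delay sampler and $K<3N-1$, then some signal is not determined.*

*Remark.* By parts (a) and (b), the numbers $N$, $N+1$ and $2N$ in Theorem 1(a) and (b) are exactly optimal in their classes.

## 6. Discussion

**Sampling rate.** A sampler with $K$ branches works at $K/N$ times the Landau rate. In [1], the ratio $8$ is attributed to a factor $2$ for the unknown bands and a factor $4$ for the missing phase. For generic recovery with arbitrary filters, both factors disappear. For almost sure recovery with piecewise analytic filters, the optimal ratio lies between $2$ and $2+1/N$, whether or not the bands are known.

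**Extensions and variants.** Three questions remain open. We do not know whether $2N$ branches can recover almost surely. We do not know whether Theorem 2(c) holds for all bounded filters. And we do not claim that $3N-1$ is sharp: the finite-dimensional theory suggests a value close to $4N$.

**Phase propagation.** Consecutive blocks can be connected by two branches instead of four, and generically by one. Fractional delays act differently. They spread each sample over the whole time axis, which invalidates the counting argument for integer delays. This gain should not be read as robustness. Step III of Section 4 relies on analytic continuation, and the samplers of Step V come from a category argument, without a noise bound or an efficient algorithm. By Theorem 2(c), every piecewise analytic system with fewer than $2N$ branches fails with positive probability for some Gaussian signal, even without noise.
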